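# Landau's Function and the Cost of a Single Cycle in Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zone-based algorithm of Al-Bataineh, Reynolds and French for the worst case execution time (WCET) of a timed automaton unfolds each cycle until it blocks or a zone recurs. We determine how long this takes for one cycle, and how much another method can save. Consider diagonal-free automata with $n$ clocks and largest constant $M$. A cycle that eventually blocks can be repeated $\Theta(n^2M)$ times in the worst case. For cycles along which time can diverge, the possible periods of the $M$-extrapolated zones are exactly the orders of the permutations of $n-1$ elements. The longest period is therefore Landau's function $g(n-1)=e^{(1+o(1))\sqrt{n\ln n}}$. For automata whose control graph is a tree with one back edge, we compute the best and worst case execution times in time $g(2n+2)$ times a polynomial in the binary input size. The corresponding decision problems are NP-complete. Under the Exponential Time Hypothesis, the exponent $\sqrt{n\log n}$ is optimal up to a constant factor, even for constant-factor approximation.

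## 1. Introduction

This paper studies the cost of one cycle in the computation of the worst and best case execution times (WCET and BCET) of a timed automaton. Al-Bataineh, Reynolds and French [1] treat a cycle by computing its zones iteration by iteration. They stop when the cycle blocks, or when the extrapolated zone over the clocks of the automaton has been seen before. Their proof that a zone recurs is a pigeonhole argument, and they leave the acceleration of finite cycles with many iterations as future work.

A small example shows that a zone can recur without being a fixed point. Take a cycle through the initial location with the three edges
$$(x=1;\ z:=0),\qquad (y=1;\ x:=0),\qquad (z=1;\ y:=0).$$
The successive valuations of $(x,y,z)$ at the start of the cycle are
$$(0,0,0),\ (1,0,1),\ (0,0,1),\ (1,0,1),\ (0,0,1),\ \dots$$
and extrapolation changes none of them. Lemma 4.1 of [1], which asserts that a fixed point is reached, must therefore be read as a statement of eventual periodicity. That is what its proof gives and what the algorithm tests. The cost of the test depends on the period.

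We prove three results for diagonal-free automata with $n$ clocks and largest constant $M$. Here $g(n)$ is the largest order of a permutation of $n$ elements.

1. **Divergent cycles.** If time can diverge along a cycle, the period of its $M$-extrapolated zones is the order of a permutation of $n-1$ elements. Every such order occurs, already with $O(n)$ edges and $M\le 2n$ (Theorems 3.2 and 4.7).
2. **Finite cycles.** A cycle that eventually blocks is completed at most $(2M+2)(n+1)^2$ times. This is tight up to a constant factor (Theorem 4.3).
3. **Acceleration.** If the control graph of $\mathcal A$ is a tree with one back edge, its WCET and BCET can be computed in time $2^{O(\sqrt{n\log n})}|\mathcal A|^{O(1)}$, with constants in binary. Under the Exponential Time Hypothesis (ETH), the $O$ in the exponent cannot be replaced by $o$ (Theorems 5.2 and 6.1).

All three lower bounds come from generalising the example above.

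**Related Work.** Minimum and maximum delay problems go back to Courcoubetis and Yannakakis [8]. Particular families of cycles are accelerated in [2, 10]. Deshpande et al. [9] decide in polynomial time whether a cycle can be iterated forever, and remark that plain zone iteration may need exponentially many rounds. Our first two results give the sharp bounds on the period and on the number of rounds before blocking.

The closest work concerns difference bounds relations, which Comon and Jurski [7] connected with timed automata. Bozga, Iosif and Konečný [5] prove singly exponential bounds on the prefix and period of the powers of such a relation. They also show that reachability in flat counter machines with such loops is NP-complete. Konečný [12] computes a closed form for the powers in polynomial time. Our Lemma 4.2 is a version of his normalisation of paths, reproved for dense time and strict guards.

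A counter loop can permute its variables directly, whereas a timed automaton can only reset clocks. Lower bounds for counters therefore do not transfer. To our knowledge, the exact set of periods, the tight iteration bound and the matching subexponential time bounds are new.

We borrow several other ideas. Passing on a clock value through an equality test is standard since Alur and Dill [3]. Landau's function is familiar from unary automata [6], and Lemma 5.1 is a form of Nachtigall's expansion of min-plus matrix powers [15]. The hardness proof combines the Chinese remainder encoding of Stockmeyer and Meyer [16] with the grouping of vertices used by Lokshtanov, Marx and Saurabh [14].

Section 2 fixes notation, and Section 3 constructs cycles with long periods. Section 4 bounds iteration counts and periods. Section 5 gives the algorithm and Section 6 the matching lower bound. Section 7 concludes. The proofs are in the appendix.

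## 2. Preliminaries

### 2.1 Timed Automata and Their Cycles

We use the model of [1], with one initial location. The set of clocks is $X$, with $|X|=n$. Guards and invariants are conjunctions of constraints $x\sim c$, where $c\in\{0,\dots,M\}$ and ${\sim}\in\{<,\le,=,\ge,>\}$. All clocks start at $0$, and this valuation satisfies the initial invariant. An invariant needs checking only on entry and exit, so we treat invariants as part of the guards of the adjacent edges.

A run alternates delays and edges, and a finite run ends with an edge. A path is *feasible* if some run follows it. The WCET is the supremum of the total delays of all runs. The BCET is the infimum over the runs that reach a final location. The size $|\mathcal A|$ counts constants in binary.

**Definition 1.** A *lasso* $(\rho,\pi)$ consists of a cycle $\pi$ and a feasible path $\rho$ from the initial location to the first location of $\pi$, called the *head*. Its *iteration count* is the supremum of the $k$ for which $\rho\pi^k$ is feasible. The lasso is *finite* if this count is finite. It is *divergent* if some run along $\rho\pi^\omega$ has infinite total delay.

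**Definition 2.** An automaton is *single-loop* if its control graph is a tree rooted at the initial location, together with one edge from a location to itself or to one of its ancestors.

In a single-loop automaton, every path from the initial location is a tree path or has the form $\rho\pi^k\sigma$, where $\sigma$ is a tree path from the head.

The orders of the permutations of $n$ elements are the least common multiples of lists of positive integers with sum at most $n$. This set is closed under taking divisors. Its maximum $g(n)$ satisfies $\ln g(n)\sim\sqrt{n\ln n}$ [13].

### 2.2 Zones and Extrapolation

Let $X_0=X\cup\{x_0\}$, where $x_0$ has value $0$. A non-empty zone has a canonical difference bound matrix $D$, in which $D(u,v)$ is the tightest bound on $u-v$. The operator $\mathrm{Extra}_M$ replaces each entry with constant above $M$ by $\infty$, and each entry with constant below $-M$ by $(-M,<)$. As in Definition 6 of [1], the same $M$ is used for all clocks.

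Write $\mathrm{post}(Z,e)$ for the exact result of a delay followed by the edge $e$, and put
$$\mathrm{succ}(Z,e)=\mathrm{Extra}_M(\mathrm{post}(Z,e)).$$
Both operations extend to paths edge by edge.

**Definition 3.** For a lasso, let $\hat Z_k=\mathrm{succ}(\{\mathbf 0\},\rho\pi^k)$. Its *period* is the least $P\ge1$ such that $\hat Z_{k+P}=\hat Z_k$ for all large $k$.

### 2.3 Constraint Graphs

For a path $e_1e_2\cdots$, let the *event* $t_j$ be the time of $e_j$, with $t_0$ the starting time. For $x\in X_0$, let $\langle j,x\rangle$ be the time of the last reset of $x$ after $j$ edges. We regard every clock as reset at $t_0$, and $x_0$ as reset by every edge. The runs along the path are the solutions of the following constraints.

- *Links:* $\langle j,x\rangle=t_j$ if $x$ is reset at event $j$, and $\langle j,x\rangle=\langle j-1,x\rangle$ otherwise.
- *Order:* $t_j\ge\langle j-1,x_0\rangle$.
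- *Guards:* $t_j-\langle j-1,x\rangle\sim c$ for each constraint $x\sim c$ of $e_j$.

The *constraint graph* has an arc $a\to b$ of weight $c$ for $b-a\le c$, and of weight $c-\varepsilon$ for $b-a<c$. Here $\varepsilon$ is a positive infinitesimal. The *real weight* of a walk ignores $\varepsilon$.

We use two standard facts. The system is solvable exactly when no closed walk has negative weight. In that case the tightest bound on $b-a$ is the distance from $a$ to $b$, and it is strict exactly when the distance involves $\varepsilon$.

For a lasso, write $(i,x)$ for the vertex of $x\in X_0$ after $\rho\pi^i$. These vertices form the *layer* $V_i$ and have *level* $i$. The other vertices of the next iteration have levels in $(i,i+1)$, assigned in the same way in every iteration. No arc jumps over a layer.

Let $S[a,b]$ be the graph contributed by iterations $a+1,\dots,b$, and let $S$ be its two-way infinite extension. The *shift* by one iteration is an automorphism of $S$. Throughout,
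$$s=n+1,\qquad h=s^2,\qquad H=h+1.$$

## 3. The Fixed Point Test of Al-Bataineh et al.

The following gadget rotates the reset times of $p$ clocks with the help of one spare clock.

**Definition 4.** The *ring* $R(p,c,c')$ on clocks $y_0,\dots,y_{p-1}$, with spare clock $z$, is the sequence of $p+1$ edges
$$(y_0=c;\ z:=0),\ (y_1=c;\ y_0:=0),\ \dots,\ (y_{p-1}=c;\ y_{p-2}:=0),\ (z=c';\ y_{p-1}:=0).$$
The source of each edge has the upper bound of that edge as its invariant.

If $y_a$ was last reset at time $\theta_a$, these edges can only fire at the times
$$\theta_0+c,\quad \theta_1+c,\quad\dots,\quad\theta_{p-1}+c,\quad\theta_0+c+c'. \tag{1}$$
The last $p$ of these are the new reset times of $y_0,\dots,y_{p-1}$. A sequence of rings can be executed exactly when the forced times are non-decreasing and start no earlier than the current time. The example in the introduction is $R(2,1,1)$.

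Given $p_1,\dots,p_r$, let $N=\sum_i(p_i+1)$. The cycle $\pi(p_1,\dots,p_r)$ is the concatenation of the rings $R(p_i,N-1,p_i)$. Ring $i$ has its own clocks $y_{i,a}$, with $a$ read modulo $p_i$, and all rings share $z$. Number the edges $0,\dots,N-1$, and let $\mathrm{pos}(y)$ be the number of the edge that resets the ring clock $y$.

The *standard prefix* has one edge for each ring clock $y$, in increasing order of $\mathrm{pos}(y)$. This edge resets $y$ and has the guard $\mathrm{pos}(y)\le z\le\mathrm{pos}(y)+1$. The upper bound is also the invariant of its source. Thus $y$ is reset at time $\mathrm{pos}(y)+b(y)$, where the *offsets* $b(y)\in[0,1]$ can be chosen freely.

**Lemma 3.1.** *For every choice of offsets, the cycle can be repeated forever in exactly one way. In iteration $k$, edge $j$ fires at a time in $[kN+j,\,kN+j+1]$, and $y_{i,a}$ is reset at time*
$$kN+\mathrm{pos}(y_{i,a})+b(y_{i,a+k}).$$

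**Theorem 3.2.** *Let $n\ge2$, and let $P$ be the order of a permutation of $n-1$ elements. Some automaton with $n$ clocks, $O(n)$ edges and $M\le2n$ has a divergent lasso of period $P$. Every zone along this lasso is a single valuation and is unchanged by extrapolation.*

On these automata the test of [1] needs at least $P$ iterations, and $P$ can be $g(n-1)$. Testing inclusion instead of equality does not help, because the zones are points. The proof shows that $LU$-extrapolation does not help either.

## 4. Bounding the Behaviour of a Cycle

### 4.1 Shortening Walks

A walk that climbs through $h$ iterations and comes back can be pumped.

**Lemma 4.1.** *Suppose that a walk $W$ visits $V_a$, then $V_c$, then $V_a$, where $c\ge a+h$. Then $W=W_1U^+TU^-W_2$, where for some $a\le i<i+\ell\le a+h$ and $u,v\in X_0$:*

- *$U^+$ leads from $(i,u)$ to $(i+\ell,u)$, and $U^-$ from $(i+\ell,v)$ to $(i,v)$;*
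- *$T$ stays at levels at least $i+\ell$;*
- *$U^+TU^-$ stays above level $i$ except at its ends.*

We can *delete* the pair $(U^+,U^-)$, shifting $T$ down by $\ell$. We can also *double* it, replacing $T$ by $U^+TU^-$ shifted up by $\ell$. These operations respectively subtract and add the weight of the pair. Inside $S$, the mirror statements hold for a walk that descends and comes back.

Suppose that $k>4H$ and that $S[0,k]$ has no negative closed walk. Define $s\times s$ matrices $F$ and $B$ by distances within $S[0,H+1]$:
$$F(u,v)=\mathrm{dist}\big((H,u),(H+1,v)\big),\qquad B(u,v)=\mathrm{dist}\big((H+1,u),(H,v)\big).$$
The graph $\Gamma_k$ consists of $S[0,2H]$, $S[k-2H,k]$ and the *long arcs*

- $(H,u)\to(k-H,v)$, of weight $F^{k-2H}(u,v)$;
- $(k-H,u)\to(H,v)$, of weight $B^{k-2H}(u,v)$.

Powers are taken in the min-plus semiring, and arcs of infinite weight are omitted.

**Lemma 4.2** (after [12]). *Under these assumptions, every long arc has the weight of a walk in $S[0,k]$ with the same ends. The distances between vertices of $V_0\cup V_k$ are the same in $\Gamma_k$ and in $S[0,k]$.*

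### 4.2 Finite Cycles

A finite cycle can last long because two chains of constraints may advance at almost the same rate. The rings $R(p,M,1)$ and $R(p+1,M,1)$ take $M+1/p$ and $M+1/(p+1)$ time units per iteration on average. One needs about $Mp^2$ iterations to catch up with the other. No cycle does substantially worse.

**Theorem 4.3.** *The iteration count of a finite lasso is at most $(2M+2)(n+1)^2$. For all $n\ge4$ and $M\ge3$, some finite lasso has iteration count greater than $(M-2)p(p+1)$, where $p=\lfloor n/2\rfloor-1$.*

### 4.3 Divergent Cycles

We first bound the period of the exact zones.

**Lemma 4.4.** *Suppose that $\pi$ resets all $n\ge1$ clocks. Let $Z_0$ be a zone such that all the zones $Z_k=\mathrm{post}(Z_0,\pi^k)$ are non-empty. Then $Z_{k+P}=Z_k$ for all large $k$, where $P$ is the order of some permutation of $n-1$ elements.*

Extrapolation is applied after every edge, so it might create periods of its own. To exclude this, we show that its effect is forgotten once all clocks have been reset.

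Write $\nu\equiv\nu'$ if, on each clock, the two valuations agree or both exceed $M$. Equivalent valuations satisfy the same guards and remain equivalent under equal delays and resets. Call a constraint $u-v<c$ or $u-v\le c$ *small* if $|c|\le M$. Part (b) below is known [4].

**Lemma 4.5.** *Let $Z$ be a non-empty zone.*

*(a) $\mathrm{Extra}_M(Z)$ is defined by the small constraints that $Z$ entails.*

*(b) Every valuation of $\mathrm{Extra}_M(Z)$ is equivalent to one of $Z$.*

*(c) Suppose that $Y\subseteq X$ and that $Z$ entails $y\le x$ for all $y\in Y$ and $x\in X\setminus Y$. Then $\mathrm{Extra}_M(Z)|_Y=\mathrm{Extra}_M(Z|_Y)$, where $|_Y$ denotes projection.*

**Lemma 4.6.** *If $\pi$ resets all clocks, and the zones $Z,Z'$ meet the same $\equiv$-classes, then $\mathrm{succ}(Z,\pi)=\mathrm{succ}(Z',\pi)$.*

The next theorem also covers cycles that leave some clocks unreset.

**Theorem 4.7.** *For $n\ge2$, the periods of divergent lassos with $n$ clocks are exactly the orders of the permutations of $n-1$ elements. The largest is $g(n-1)$.*

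In particular, a divergent lasso with two clocks always reaches a fixed point. The example in the introduction uses the fewest clocks possible.

## 5. An Algorithm for Single-loop Automata

The graph $\Gamma_k$ has polynomial size and depends on $k$ only through the long arcs. Their weights become minima of affine functions once $k$ is restricted to a suitable residue class.

**Lemma 5.1** (after [15]). *Given an $s\times s$ min-plus matrix $A$, one can compute in polynomial time positive integers $\ell_1,\dots,\ell_r$ with sum at most $s$, and means $\mu_1,\dots,\mu_r$ of cycles of $A$, with the following property. For every common multiple $P$ of the $\ell_i$, every $q\ge2s^2$ and every $j\ge0$,*
$$A^{q+jP}(u,v)=\min_i\big(A_i^{(q)}(u,v)+jP\mu_i\big).$$
*Each $A_i^{(q)}(u,v)$ is infinite or the weight of a walk of $A$. It is computable in time polynomial in $\log q$ and the size of $A$.*

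**Algorithm 1.**

1. Evaluate all tree paths, and stop if $\rho$ is infeasible. To *evaluate* a path is to decide its feasibility and find the infimum and supremum of its delays.
2. Compute the iteration count $K$ by binary search, using Theorem 4.3. If $K\le4H$, evaluate all $\rho\pi^k\sigma$ with $k\le K$ and stop.
3. Apply Lemma 5.1 to $F$ and $B$. Let $P$ be the least common multiple of all the integers $\ell_i$ obtained.
4. Evaluate all $\rho\pi^k\sigma$ with $k\le\min(K,4H+P)$.
5. For each $\sigma$ and each $r$ with $4H<r\le4H+P$, optimise the delay of $\rho\pi^{r+jP}\sigma$ over the integers $1\le j\le(K-r)/P$ by linear programming.

The WCET is the largest supremum found. The BCET is the least infimum found for a path that ends in a final location.

**Theorem 5.2.** *For a single-loop automaton $\mathcal A$, Algorithm 1 decides reachability of a final location and computes the WCET and BCET in time $g(2n+2)\cdot|\mathcal A|^{O(1)}$.*

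## 6. Complexity

The factor $2^{O(\sqrt{n\log n})}$ comes from trying every residue of the number of iterations. To show that such a cost is necessary, we let this number encode a graph colouring. The cycle converts it into its residues modulo several primes, and the prefix checks every pair of residues.

We use the following consequence of ETH: 3-colourability of graphs with $m$ vertices cannot be decided in time $2^{o(m)}$ [11].

**Theorem 6.1.** *The following hold for single-loop automata.*

1. *Reachability of a final location is NP-complete, even with $M=O(n)$. Deciding $\mathrm{WCET}\ge L$, or $\mathrm{BCET}\le L$, for a binary integer $L$ is NP-complete.*
2. *Approximating the WCET or the BCET within any constant factor is NP-hard.*
3. *Under ETH, none of these tasks can be performed in time $2^{o(\sqrt{n\log n})}|\mathcal A|^{O(1)}$.*

*The lower bounds for WCET and BCET hold even when the lasso is finite and only one edge leaves the cycle.*

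## 7. Conclusion and Future Work

For single-loop automata, the acceleration proposed as future work in [1] is possible, and under ETH its cost in the number of clocks is $2^{\Theta(\sqrt{n\log n})}$. Unfolding a finite cycle can take $\Theta(n^2M)$ iterations, and acceleration reduces the dependence on $M$ to a polynomial in $\log M$. Unless $\mathrm P=\mathrm{NP}$, the dependence on $n$ cannot be kept polynomial at the same time.

Our upper bound on periods concerns divergent lassos and a single extrapolation constant. We leave open the case of cycles whose infinite runs are all Zeno, and the largest period under clock-dependent or $LU$ bounds. The exact cost of several consecutive cycles is also open.

## References

[1] O. Al-Bataineh, M. Reynolds, T. French. Finding minimum and maximum termination time of timed automata models with cyclic behaviour. arXiv:1610.09795.

[2] O. Al-Bataineh, M. Reynolds, T. French. Accelerating worst case execution time analysis of timed automata models with cyclic behaviour. *Formal Aspects of Computing* 27, 2015.

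[3] R. Alur, D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

[4] G. Behrmann, P. Bouyer, K. G. Larsen, R. Pelánek. Lower and upper bounds in zone-based abstractions of timed automata. *STTT* 8, 2006.

[5] M. Bozga, R. Iosif, F. Konečný. The complexity of reachability problems for flat counter machines with periodic loops. arXiv:1307.5321.

[6] M. Chrobak. Finite automata and unary languages. *Theoretical Computer Science* 47, 1986.

[7] H. Comon, Y. Jurski. Timed automata and the theory of real numbers. *CONCUR*, 1999.

[8] C. Courcoubetis, M. Yannakakis. Minimum and maximum delay problems in real-time systems. *Formal Methods in System Design* 1, 1992.

[9] A. Deshpande, F. Herbreteau, B. Srivathsan, T.-T. Tran, I. Walukiewicz. Fast detection of cycles in timed automata. arXiv:1410.4509.

[10] M. Hendriks, K. G. Larsen. Exact acceleration of real-time model checking. *ENTCS* 65(6), 2002.

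[11] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.

[12] F. Konečný. PTIME computation of transitive closures of octagonal relations. arXiv:1402.2102.

[13] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik* 5, 1903.

[14] D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47, 2018.

[15] K. Nachtigall. Powers of matrices over an extremal algebra with applications to periodic graphs. *Mathematical Methods of Operations Research* 46, 1997.

[16] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. *STOC*, 1973.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

The formula for the reset times holds for $k=0$. Assume it for $k-1$, and let $f_i$ be the number of the first edge of ring $i$, so that $\mathrm{pos}(y_{i,a})=f_i+a+1$. By (1), for $0\le a\le p_i$, edge $f_i+a$ must fire at time
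$$kN+f_i+a+b(y_{i,a+k-1}).$$
This lies in the stated interval. The forced times are therefore non-decreasing, and the previous iteration, or the prefix, has ended by time $kN$. For $a\ge1$ the edge resets $y_{i,a-1}$, which gives the formula for $k$. ∎

### A.2 Proof of Theorem 3.2

Let $p_1,\dots,p_r$ be the cycle lengths of the permutation. The cycle $\pi(p_1,\dots,p_r)$ has $n$ clocks and $N\le2n-2$. Put $b(y_{i,0})=1$ and let all other offsets be $0$. Enforce this choice by the prefix guards $z=\mathrm{pos}(y)+b(y)$. By Lemma 3.1 there is exactly one infinite run, and it is divergent.

After each edge of the prefix, every ring clock is at most $N-1$, and $z$ equals the constant just tested. In the cycle, each clock is reset on the edge immediately after its equality test. So after any edge, no clock exceeds the largest constant against which it is tested for equality. Neither $\mathrm{Extra}_M$ nor $LU$-extrapolation changes such a point.

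For $k\ge1$, the valuation at the head is determined by the rotated offsets $b(y_{i,a+k})$. Conversely, it determines them up to a common additive constant. Their sum is independent of $k$, so it determines them exactly. Hence, for $k,k'\ge1$, we have $\hat Z_k=\hat Z_{k'}$ exactly when every $p_i$ divides $k-k'$. ∎

### A.3 Proof of Lemma 4.1

Fix the given visit to $V_c$. For each $i\in\{a,\dots,a+h\}$, let $(i,u_i)$ be the last visit to $V_i$ up to that point, and $(i,v_i)$ the first from that point on. There are $h+1$ layers and only $h$ possible pairs $(u_i,v_i)$. So two layers $i<i+\ell$ have the same pair. Cut $W$ at these four visits. The conditions on levels follow from the choice of last and first visits. ∎

### A.4 Proof of Lemma 4.2

A factor $F$ or $B$ between layers $c$ and $c+1$, where $H\le c<k-H$, is realised by a walk in $S[c-H,c+1]\subseteq S[0,k]$. This proves the first assertion, so distances in $\Gamma_k$ are no smaller than in $S[0,k]$.

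For the converse, take a walk $W$ in $S[0,k]$ between two vertices of $V_0\cup V_k$. Choose it of least weight and, subject to that, with fewest arcs.

A *hill with top $c$* is a subwalk from $V_{c-h}$ to $V_{c-h}$ that visits $V_c$ but not $V_{c+1}$. We claim that $W$ has no hill with top $c\le k-H$. Otherwise apply Lemma 4.1 to the hill. If the pair has non-negative weight, deleting it gives a shorter walk that is no heavier. If it has negative weight, doubling it gives a lighter walk, whose new part stays below level $c+1+h\le k$. Both contradict the choice of $W$. By the mirror argument, $W$ has no valley (the mirror image of a hill) with bottom $c\ge H$.

Cut $W$ at its visits to $V_H\cup V_{k-H}$. Pieces in $S[0,H]$ or $S[k-H,k]$ belong to $\Gamma_k$. The others lie in $S[H,k-H]$ and are of four kinds.

- A piece from $V_H$ to $V_H$ cannot reach $V_{H+h}$, since its highest layer would be the top of a hill. So it lies in $S[0,2H]$.
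- A piece from $V_{k-H}$ to $V_{k-H}$ lies in $S[k-2H,k]$, by the mirror argument.
- Cut a piece from $V_H$ to $V_{k-H}$ at its first visit to each layer. The part from $V_c$ to $V_{c+1}$ cannot visit $V_{c-h}$, since that would complete a hill with top $c$. So it lies in $S[c-H,c+1]$ and weighs at least the corresponding entry of $F$. The whole piece weighs at least the corresponding long arc.
- A piece from $V_{k-H}$ to $V_H$ is treated in the same way, with last visits and $B$.

Hence $\Gamma_k$ has a walk with the same ends as $W$ and no greater weight. ∎

### A.5 Proof of Theorem 4.3

*Upper bound.* Put $K=(2M+2)h+1$. Suppose that $\rho\pi^K$ is feasible and some $\rho\pi^k$ is not. Take a negative closed walk $W$ with fewest arcs in the constraint graph of $\rho\pi^\omega$. It must go above level $K$. After shifting it down if necessary, we may assume that it starts in $V_1$. Let $V_c$ be the highest layer that it visits, so $c\ge K$.

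Apply the construction of Lemma 4.1 to one visit to $V_c$, once with $a=c-2h$ and once with $a=c-h$. The two pairs occupy disjoint portions of $W$.

Suppose that both pairs have non-negative real weight. If $W$ has a strict arc, fix one occurrence of it and delete a pair that avoids this occurrence. Otherwise delete either pair. The result is a shorter negative closed walk, which is impossible.

So for one of the pairs, the real weights $\alpha$ of $U^+$ and $\beta$ of $U^-$ satisfy $\alpha+\beta\le-1$. For this pair, $U^+TU^-$ lies in $S[i,i+2h+1]$.

Put $r=2M+1$. The shifted copies of $U^+$ and $U^-$ based at layers $0,\ell,\dots,(r-1)\ell$ lie in $S[0,K]$. Let $\tau$ be a solution of the constraints of $\rho\pi^K$. The copies of $U^+$ give
$$\tau(r\ell,u)-\tau(0,u)\le r\alpha .$$
Reset times do not decrease, so $\alpha\ge0$ and $\beta<0$. In particular $U^-$ contains an event.

Let $t$ be the last event on the concatenated copies of $U^-$. After $t$ come one arc of real weight at least $-M$ and then only links. Hence
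$$\tau(t)-\tau(r\ell,v)\le r\beta+M .$$
Add the two inequalities, and use $\tau(t)\ge\tau(0,u)$ and $\tau(r\ell,v)\le\tau(r\ell,x_0)$. This gives
$$\tau(r\ell,x_0)-\tau(r\ell,u)\ge r-M=M+1 .$$
So clock $u$ exceeds $M$ after $r\ell$ iterations.

However, $U^+TU^-$ leaves $(i,u)$ upwards and reaches an event. It can reach its first event only through links that copy $u$, followed by the arc of an upper-bound guard on $u$. Thus $\pi$ tests $u$ against an upper bound before any reset of $u$. The run therefore cannot complete iteration $r\ell+1\le K$, a contradiction.

*Lower bound.* Let $\pi$ be $R(p+1,M,1)$ followed by $R(p,M,1)$, with a common spare clock. This uses $2p+2\le n$ clocks. The prefix is one edge that resets the clocks of the second ring at time $1$.

Consider a ring $R(p',M,1)$ whose reset times initially all equal $\theta$. By (1) and induction, after $k$ iterations they are
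$$\theta_a=\theta+kM+\lfloor(k+a)/p'\rfloor .$$
In iteration $k+1$, each ring thus fires in non-decreasing order over exactly one time unit. The first ring starts at $(k+1)M+\lfloor k/(p+1)\rfloor$. The second starts at $(k+1)M+1+\lfloor k/p\rfloor$, by which time the first has finished.

The first iteration is feasible. For $k\ge1$, iteration $k+1$ can follow iteration $k$ exactly when
$$\lfloor(k-1)/p\rfloor-\lfloor k/(p+1)\rfloor\le M-2 .$$
The left side is an integer less than $k/(p(p+1))+1$, so this holds for $k\le(M-2)p(p+1)$. The left side tends to infinity, so the lasso is finite. ∎

### A.6 Proof of Lemma 4.4

Let $G_k$ be $S[0,k]$ together with arcs inside $V_0$ that describe $Z_0$. The tightest bound on $u-v$ in $Z_k$ is the distance $d_k(u,v)$ from $(k,u)$ to $(k,v)$ in $G_k$. No $G_k$ has a negative closed walk, so $S$ has none. Below, "bounded" means bounded independently of $k$.

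*Step 1: slacks.* Let $Q$ be the finite quotient of $S$ by the shift. The *displacement* of a walk is its change of level. The graph $Q$ is strongly connected, because every vertex is linked to an event and each event reaches the preceding one.

Let $C,C'$ be cycles of $Q$ with displacements $a>0$ and $-a'<0$, and real weights $\omega,\omega'$. We claim that $a'\omega+a\omega'\ge0$. Otherwise take a closed walk $J$ through all vertices, of displacement $d$. For a large integer $t$, combine $a$ copies of $J$, $ta'-d$ copies of $C$ and $ta$ copies of $C'$. The result has displacement $0$ and negative weight. It lifts to a negative closed walk of $S$, which is impossible.

So some real $\mu$ satisfies $-\omega'/a'\le\mu\le\omega/a$ for all simple cycles of these two kinds. Subtracting $\mu$ times the displacement from each real weight leaves $Q$ without negative cycles. A shortest-path potential for these weights gives a function $\varphi$ on $S$ that increases by $\mu$ under the shift, and for which every arc $x\to y$ of real weight $\omega$ has non-negative *slack*
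$$\omega-\big(\varphi(y)-\varphi(x)\big).$$
Slacks are shift-invariant. An arc is *tight* if its slack is $0$. Links are tight.

*Step 2: the choice of $P$.* Contract the links in $S$ and $Q$, obtaining graphs $S'$ and $Q'$ on events. Choose a maximal family of vertex-disjoint simple cycles $C_1,\dots,C_r$ of $Q'$ that consist of tight arcs and have non-zero displacements $\pm\ell_1,\dots,\pm\ell_r$. Let $P=\mathrm{lcm}(\ell_1,\dots,\ell_r)$, with $P=1$ if $r=0$.

The cycle $C_i$ lifts to $\ell_i$ two-way infinite paths of $S'$, which the shift permutes cyclically. All $\sum_i\ell_i$ paths are disjoint.

For an event $t_j$ that resets a clock of $X$, let $E_j$ be the set of last reset events of the $n$ clocks just after $t_j$. Then $t_j\in E_j$. Every arc between an event up to $t_j$ and a later event has its earlier end in $E_j$. So each path meets $E_j$, and $\sum_i\ell_i\le n$.

Suppose that $\sum_i\ell_i=n$. Then every $E_j$ has $n$ elements, one on each path, and this matches the clocks with the paths. The next resetting event resets exactly one clock. The other $n-1$ clocks keep their events, so the matching does not change. The shift therefore maps each path to itself, and all $\ell_i$ equal $1$.

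Thus either $\sum_i\ell_i\le n-1$ or $P=1$. In both cases $P$ is the order of a permutation of $n-1$ elements.

*Step 3: shortest walks are almost entirely tight.* Let $k$ be large and $d_k(u,v)$ finite. Since all clocks are reset in each iteration, $(k,u)$ reaches every vertex of $V_{k-1}$ at weight $0$, through links and order arcs. If a simple path from $(k,u)$ to $(k,v)$ visits $V_{k-1}$, replace the part up to its last such visit by a walk of weight $0$. The remainder is a simple path in $S[k-1,k]$. So $d_k(u,v)$ is bounded above.

By Lemma 4.2, this distance is attained by a simple path in $\Gamma_k$ with the arcs of $Z_0$ added. Expand its long arcs into walks of $S[0,k]$, and call the result $W$. It uses at most $s$ arcs of $Z_0$. By telescoping $\varphi$, its real weight differs by a bounded amount from the total slack of its other arcs. Hence $d_k(u,v)$ is also bounded below, and $W$ contains boundedly many non-tight arcs.

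*Step 4: inserting $P$ iterations.* Consider the expansion of a long arc from $V_H$ to $V_{k-H}$. By Step 3, it contains a tight subwalk between levels $k/3$ and $2k/3$ whose displacement tends to infinity with $k$. Decompose the image of this subwalk in $Q'$ into a simple path and simple cycles. For large $k$, one of these cycles, $C$, has displacement $a>0$. By maximality, $C$ shares a vertex with some $C_i$.

At that vertex there is a tight closed walk of $Q'$ with displacement exactly $P$:

- if $C_i$ has displacement $\ell_i$, take $P/\ell_i$ copies of $C_i$;
- if $C_i$ has displacement $-\ell_i$, take $P$ copies of $C$ and $(a-1)P/\ell_i$ copies of $C_i$.

Insert its lift into the expansion, adding links as needed, and shift the rest of the expansion by $P$. The inserted walk has bounded length and starts in the middle third. For large $k$, the result is therefore a walk in $S[0,k+P]$ from $V_H$ to $V_{k+P-H}$. Its real weight has increased by $\mu P$. In the same way, the expansion of a backward long arc can be lengthened by $P$ layers, with a change of $-\mu P$.

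Do this for every long arc, and shift the parts of the path in $S[k-2H,k]$ by $P$. Forward and backward long arcs are equally many. We obtain a walk from $(k+P,u)$ to $(k+P,v)$ in $G_{k+P}$ with the same real weight as $W$, and it retains every strict arc of $W$.

Hence $Z_{k+P}\subseteq Z_k$ for all large $k$. The constants in the canonical matrices are integers bounded below, so each of these $P$ descending chains stabilises. ∎

### A.7 Proof of Lemma 4.5

Let $D$ be the canonical matrix of $Z$, and let $D'\ge D$ be its entrywise extrapolation. We read an entry $D(x,y)$ as an arc $x\to y$.

(a) Each $D'(x,y)$ is the tightest small bound implied by $D(x,y)$, or $\infty$ if there is none.

(b) Let $\nu$ satisfy $D'$, and put $I=\{x\in X_0:\nu(x)\le M\}$. Add to $D$ the constraints $x=\nu(x)$ for $x\in I$ and $x>M$ for $x\notin I$. We show that this system is solvable.

All new arcs are incident to $x_0$, and $D$ is canonical. So it suffices to check cycles $x_0\to x\to y\to x_0$ with $y\in I$, whose middle arc comes from $D$ and whose outer arcs are new.

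- If $x\in I$, then $\nu(x)-\nu(y)$ lies in $[-M,M]$ and satisfies $D'(x,y)$. It therefore satisfies $D(x,y)$, and the cycle is non-negative.
- If $x\notin I$, it suffices that the constant of $D(x,y)$ exceeds $M-\nu(y)$. This is clear if it exceeds $M$. Otherwise $D'(x,y)=D(x,y)$, because the positive number $\nu(x)-\nu(y)$ satisfies $D'(x,y)$. The constant is then at least $\nu(x)-\nu(y)>M-\nu(y)$.

(c) Put $Y_0=Y\cup\{x_0\}$. The zone $\mathrm{Extra}_M(Z|_Y)$ is given by the restriction of $D'$ to $Y_0$. We must show that a $D'$-path $y\to a\to\cdots\to b\to y'$, with ends in $Y_0$ and interior outside $Y_0$, weighs at least $D'(y,y')$.

- If $D'(y,y')=D(y,y')$, this follows from $D'\ge D$ and the canonicity of $D$.
- If the constant of $D(y,y')$ exceeds $M$, so does that of $D(b,y')$, because $Z$ entails $b\ge y$. The last arc is then infinite.
- If $D'(y,y')=(-M,<)$, the first arc weighs at least $(-M,<)$. The rest weighs at least $D(a,y')\ge(0,\le)$, because $Z$ is non-empty and entails $a\ge y'$. ∎

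### A.8 Proof of Lemma 4.6

Call two zones *$Y$-equivalent* if every valuation of either is equivalent to a valuation of the other that agrees with it on $Y$. Follow $\pi$ from $Z$ and from $Z'$, and let $Y$ be the set of clocks reset so far. We show that the current zones are always $Y$-equivalent. Initially $Y=\emptyset$, and this is the hypothesis. At the end $Y=X$, and it means equality.

The operation $\mathrm{post}$ preserves the claim, since the same delay can be used on both sides. It remains to treat the extrapolation of two non-empty $Y$-equivalent zones $R,R'$. By induction and Lemma 4.5(a), both zones and their extrapolations entail $y\le x$ for $y\in Y$ and $x\in X\setminus Y$. Let $\nu\in\mathrm{Extra}_M(R)$.

Suppose that $\nu\le M$ on $Y$. By Lemma 4.5(b), $\nu$ is equivalent to a valuation of $R$, and hence to one of $R'$. That valuation agrees with $\nu$ on $Y$.

Otherwise, all clocks outside $Y$ exceed $M$ in $\nu$. Since $R|_Y=R'|_Y$, Lemma 4.5(c) gives $\nu'\in\mathrm{Extra}_M(R')$ that agrees with $\nu$ on $Y$. Its clocks outside $Y$ also exceed $M$, so $\nu'\equiv\nu$. ∎

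### A.9 Proof of Theorem 4.7

Every stated period occurs, by Theorem 3.2. Conversely, take a divergent lasso. Let $Y$ be the set of clocks reset by $\pi$, and put $O=X\setminus Y$. By Lemma 4.5(a), for $k\ge1$ the zone $\hat Z_k$ is determined by the small constraints that it entails. Consider a small upper bound on $u-v$.

*Case $v\in O$.* The difference $u-v$ never increases in the cycle, and extrapolation preserves small constraints. Once the bound is entailed, it remains entailed.

*Case $u\in O$ and $v\notin O$.* Along the divergent run, the value of $u-v$ at the head tends to infinity. The bound is therefore not entailed for large $k$.

*Case $u,v\notin O$.* Here only the projections $\hat Z_k|_Y$ matter, and we may assume $Y\ne\emptyset$. By divergence, $\pi$ has no upper-bound guard on a clock of $O$. After the first iteration, all zones entail the lower-bound guards of $\pi$ on $O$. They also entail $y\le x$ for $y\in Y$ and $x\in O$.

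Let $\pi'$ be the cycle over $Y$ obtained by removing the guards on $O$. Lemma 4.5(c), applied after each edge, gives
$$\hat Z_{k+1}|_Y=\mathrm{succ}(\hat Z_k|_Y,\pi')\qquad(k\ge1).$$

Put $Z_1=\hat Z_1|_Y$ and $Z_{k+1}=\mathrm{post}(Z_k,\pi')$. By Lemma 4.5(b) and induction, $Z_k$ and $\hat Z_k|_Y$ meet the same $\equiv$-classes. In particular $Z_k$ is non-empty. Lemma 4.6 gives
$$\hat Z_{k+1}|_Y=\mathrm{succ}(Z_k,\pi').$$
By Lemma 4.4, this sequence eventually repeats every $P$ steps, where $P$ is the order of a permutation of $|Y|-1\le n-1$ elements.

The three cases show that the period of the lasso divides $P$. It is therefore itself the order of a permutation of $n-1$ elements. ∎

### A.10 Proof of Lemma 5.1

View $A$ as a weighted digraph. Choose a simple cycle $C_1$ of least mean weight and remove its vertices. Repeat until the graph is acyclic. This takes polynomial time and gives disjoint cycles $C_i$, with lengths $\ell_i$ and means $\mu_i$.

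Let $A_i^{(q)}(u,v)$ be the least weight of a walk from $u$ to $v$ with $q$ arcs that meets $C_i$ and avoids $C_1,\dots,C_{i-1}$. It is computed by repeated squaring, with one extra bit in the state to record whether $C_i$ has been met. Every walk with at least $s$ arcs meets some $C_i$, so $A^q=\min_iA_i^{(q)}$. It remains to show that
$$A_i^{(q+\ell_i)}(u,v)=A_i^{(q)}(u,v)+\ell_i\mu_i\qquad(q\ge2s^2).$$

Inserting a copy of $C_i$ proves $\le$. For $\ge$, take a walk counted on the left and split it at a vertex of $C_i$. One part has at least $s^2\ge s\ell_i$ arcs. It therefore visits some vertex at two positions that are congruent modulo $\ell_i$. The closed walk between them has $a\ell_i$ arcs for some $a\ge1$, and weight at least $a\ell_i\mu_i$. Remove it, and insert $a-1$ copies of $C_i$ at the splitting vertex. The new walk has $q$ arcs and is lighter by at least $\ell_i\mu_i$. ∎

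### A.11 Proof of Theorem 5.2

Repeated squaring computes the distances among $V_0\cup V_k$ in $S[0,k]$, or detects a negative closed walk. Hence $\rho\pi^k\sigma$ can be evaluated in time polynomial in $|\mathcal A|$ and $\log k$. With Theorem 4.3, Steps 1–3 take polynomial time. The integers obtained in Step 3 have sum at most $2s$, so $P\le g(2n+2)$. Steps 4 and 5 cover all remaining feasible paths with $P\cdot|\mathcal A|^{O(1)}$ tasks. We show that each task in Step 5 takes polynomial time.

Fix $\sigma$ and $r$, and let $k=r+jP\le K$ with $j\ge1$. Then $S[0,k]$ has no negative closed walk. By Lemma 4.2, replacing it by $\Gamma_k$ changes neither the feasibility of $\rho\pi^k\sigma$ nor its extremal delays.

Since $r-2H\ge2s^2$, Lemma 5.1 replaces each long arc by at most $s$ parallel arcs with weights of the form $a+jb$. The coefficients of $\varepsilon$ in $a$ and $b$ are non-positive, so whether such an arc is strict does not depend on $j\ge1$. We obtain one system of strict and non-strict linear inequalities, of polynomial size. Its unknowns are the real time variables and the single integer $j$.

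Let the *relaxed* system make all inequalities non-strict and allow real $j$. Linear programming gives the interval of values of $j$ for which it is solvable. If the original inequalities have any real solution, their solution set is convex and dense in the relaxed one. So either all interior points of this interval are feasible for the original inequalities, or none is. Evaluating the two smallest and two largest integers of the interval, where they exist, determines the interval $J$ of feasible integers.

For $j\in J$, the supremum of the delay equals the optimum $f(j)$ of the relaxed system. The function $f$ is concave in real $j$. Maximise the delay with $j$ in the convex hull of $J$. If this linear program is unbounded, so is the delay over $j\in J$. Otherwise the best integer is the floor or the ceiling of an optimal $j$. The infimum is found symmetrically. ∎

### A.12 Proof of Theorem 6.1

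For membership in NP, guess one of the polynomial-time tasks of Algorithm 1 and perform it. The guess has polynomial length, because $\log P$ is polynomial in $n$.

*Colourings as residues.* Let $\mathcal G$ be a graph with $m$ vertices. Choose the least $q\ge3$ with $q\lfloor\log_3q\rfloor\ge m$, so that $q\log q=O(m)$. Split the vertices into $q$ groups of size at most $\log_3q$. Each group has at most $q$ colourings with three colours. We may assume that each has a proper one, since otherwise $\mathcal G$ is not 3-colourable.

Let $p_1,\dots,p_q$ be the first $q$ primes above $q$, and let $\Pi$ be their product. Each $p_i$ is $O(q\log q)$. Assign to each residue $a$ modulo $p_i$ a proper colouring of group $i$, so that every proper colouring occurs.

For $i\ne j$, say that $(i,a)$ and $(j,a')$ *conflict* if their colourings give the same colour to both ends of an edge. Call $k$ *good* if no two of the pairs $(i,k\bmod p_i)$ conflict. By the Chinese remainder theorem, $\mathcal G$ is 3-colourable exactly when some $k\in\{0,\dots,\Pi-1\}$ is good.

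*The automaton.* Take $\pi(p_1,\dots,p_q,p_1,\dots,p_q)$ with its standard prefix. Write $y_{i,a}$ for the clocks of the first $q$ rings and $y'_{i,a}$ for the others. For each conflict between $(i,a)$ and $(j,a')$, add the guard
$$y_{i,a}\ge\mathrm{pos}(y'_{j,a'})-\mathrm{pos}(y_{i,a})$$
to the prefix edge that resets $y'_{j,a'}$. In terms of offsets, this says
$$b(y_{i,a})\le b(y'_{j,a'}). \tag{2}$$

Put $\beta(y_{i,0})=1$, put $\beta(y_{i,a})=0$ for $a\not\equiv0$, and put $\beta(y'_{i,a})=1-\beta(y_{i,a})$. Add one exit edge from the head to a new location $f$. Its guard requires
$$y=N-\mathrm{pos}(y)-\beta(y)$$
for every ring clock $y$.

*The exit is possible after $k$ iterations exactly when $k$ is good.* Suppose that it is taken at time $t$. By Lemma 3.1, the guard says that
$$b(y_{i,a+k})-\beta(y_{i,a})=t-(k+1)N$$
for all $i,a$, and likewise for the primed clocks. The offsets lie in $[0,1]$, and $\beta$ takes both values $0$ and $1$. So the common difference is $0$. It follows that
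$$b(y_{i,a})=\begin{cases}1&\text{if }a\equiv k\pmod{p_i},\\0&\text{otherwise,}\end{cases}\qquad b(y'_{i,a})=1-b(y_{i,a}).$$
These offsets satisfy all the constraints (2) exactly when $k$ is good.

Conversely, if $k$ is good, choose these offsets in the prefix. By Lemma 3.1, the run can be at the head at time $(k+1)N$ after $k$ iterations, and the exit guard then holds.

Thus $f$ is reachable exactly when $\mathcal G$ is 3-colourable. All constants so far are $O(n)$.

*Execution times.* Add a clock $w$ that is never reset, and add the guard $w\le N\Pi$ to every edge of the cycle. Iterations $1,\dots,\Pi-1$ are unaffected, and iteration $\Pi$ cannot be completed. The lasso is now finite, and every run ends by time $N\Pi$. Put $L=2^mN\Pi$.

For the WCET, give $f$ the invariant $w\le L$ and an edge with guard $w=L$ to a new final location. The WCET is $L$ if $\mathcal G$ is 3-colourable, and at most $N\Pi$ otherwise.

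For the BCET, make $f$ final instead, and add a new initial location with two outgoing edges. One has guard $w=0$ and leads to the old initial location. The other has guard $w=L$ and leads to a new final location. The BCET is at most $N\Pi$ if $\mathcal G$ is 3-colourable, and $L$ otherwise.

In both cases the gap is a factor $2^m$. The automata are single-loop and are constructed in polynomial time, which proves parts 1 and 2.

Finally, $n\le2\sum_ip_i+2=O(q^2\log q)$, so
$$\sqrt{n\log n}=O(q\log q)=O(m).$$
An algorithm as in part 3 would decide 3-colourability in time $2^{o(m)}$, contradicting ETH. ∎
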